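# How Much Can an Unverified Surrogate Help?

Claude

*Autonomous unpublished manuscript*

## Exact Limits Under Continuous Monitoring and Drift

**Abstract.** The surrogate index is precise but biased when treatment affects the outcome directly. PPI++ is valid under random labeling but noisier. Chen (2026) documents this tradeoff at a single review and leaves its sequential version open. We solve that version to first order, in a model with a fixed index, random labeling, known noise levels $\sigma_S<\sigma_P$ for the two estimators, and a direct effect that follows an unknown nonrandom path. Among confidence sequences that cover the running average effect for every such path, the smallest half-width attainable in probability under surrogacy is asymptotically
$$\max\Big\{\sigma_S,\ \tfrac12\sqrt{\sigma_S^2+\sigma_P^2}\Big\}\sqrt{\frac{2\log\log n}{n}} .$$
Full surrogate-index efficiency is therefore compatible with this validity exactly when $\sigma_P\le\sqrt3\,\sigma_S$, and the gain over anytime-valid PPI++ is always below two. We also find the smallest limiting confidence set at every value of the disagreement diagnostic, and its dependence on how often the direct effect can change. Rules that use only the two current estimates gain nothing. Our construction has finite-sample coverage under a known third-moment bound. The lower bounds hold for Gaussian noise and need only direct effects that decay monotonically to zero.

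## 1 Introduction

Online experiments are often watched continuously, with an expensive outcome measured on a fraction of users and a cheap surrogate measured on all. A team would like the precision of the surrogate when it is sound and correct coverage when it is not. This paper determines how much of that precision can be had.

Consider a subscription service testing a new interface. Users enroll in daily waves, engagement is logged for everyone, and a random fifth of each wave is scored for satisfaction. The new design may please early users in ways that engagement does not record, and this novelty effect may fade at an unknown pace. The dashboard must remain correct at every review, whatever that pace is.

Chen (2026) compares the surrogate index (SI; Athey et al., 2019) with PPI++ (Angelopoulos et al., 2023) at one prespecified review. That study finds a *detection-damage gap*: some direct effects ruin SI coverage while rarely triggering a test of disagreement between the estimators. None of the adaptive weightings it examines escapes the gap, and it proposes a sequential hybrid with anytime-valid inference as an open extension. Three lines of work bear on that proposal.

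The *literature on adaptive inference* explains the gap at a single review. Pretesting distorts coverage (Leeb and Pötscher, 2005). In a Gaussian model, a 95% interval that is valid for every bias has expected length at least about 85% of the usual unbiased interval (Pratt, 1961; Armstrong and Kolesár, 2018). Point estimators can adapt at a price (Armstrong et al., 2025). Liu et al. (2026) select among surrogate-assisted estimators, with a guarantee that is pointwise in the distribution.

*Anytime-valid inference* supplies confidence sequences whose optimal width is governed by the law of the iterated logarithm (Farrell, 1964; Darling and Robbins, 1967). They extend to running averages of drifting means (Howard et al., 2021; Waudby-Smith et al., 2024), and for PPI++ the benchmark constant is $\sigma_P$. The closest work is Kilian et al. (2025), who narrow prediction-powered sequences for i.i.d. data with a continuous prior on the bias. That prior leaves the leading term of their width unchanged.

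*Sparse signal detection* determines when a few shifted means among many can be noticed (Ingster, 1997; Donoho and Jin, 2004). We use its detection boundary and its higher-criticism test, with successive orders of magnitude of the sample size as coordinates. The idea of correcting only for possibilities that the data leave plausible also appears in Berger and Boos (1994) and Zrnic and Fithian (2024).

Within the model of Section 2, the contributions are these.

1. *The smallest confidence sequence.* We construct a valid sequence whose limit points under surrogacy lie in an explicit region. We prove that no point of the region can be removed (Propositions 1 and 2).
2. *The exact tradeoff.* Put $g=\sigma_P/\sigma_S$. Under arbitrary nonrandom drift, the best typical gain in width over PPI++ is $\min\{g,\,2g/\sqrt{1+g^2}\}$ (Proposition 3). For $g\ge\sqrt3$, the best gain that holds at all large times is $2\sqrt{1-g^{-2}}$ (Proposition 4).
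3. *The role of memory.* A rule based only on the current SI and PPI++ estimates has no first-order gain if it is valid under monotone drift (Proposition 5). This includes the Cauchy-kernel hybrid of Chen (2026) with any deterministic tuning schedule.

**Organization.** Section 2 gives the model, the procedure, and the two structural results. Section 3 derives the optimal widths, and Sections 4 and 5 discuss implications and limitations. Proofs are in the appendices.

## 2 Setup and Methods

### 2.1 Notation, Estimands, and Sampling Regime

**Sampling regime.** Wave $i$ yields a surrogate-index contrast $U_i$ and a contrast $D_i$ of labeled residuals.

**Assumption 1 (Wave-level model).** For $i\ge1$,
$$U_i=\mu+\sigma_S e_i,\qquad D_i=\Delta_i+\sigma_D e_i' .$$
The vectors $(e_i,e_i')$ are independent, with mean zero, identity covariance, and $\mathbb E\|(e_i,e_i')\|^3\le B$. The constants $\sigma_S,\sigma_D>0$ and $B\ge4$ are known. The mediated effect $\mu$ and the direct effects $\Delta=(\Delta_i)$ are unknown and nonrandom. In the *Gaussian case* the noise is standard normal.

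Surrogacy means $\Delta\equiv0$. With bars denoting averages over the first $n$ waves, the estimand and the estimators are
$$\tau_n=\mu+\bar\Delta_n,\qquad \hat\tau^{\rm SI}_n=\bar U_n,\qquad \hat\tau^{\rm PPI}_n=\bar U_n+\bar D_n .$$
The estimators have variances $\sigma_S^2/n$ and $\sigma_P^2/n$, where $\sigma_P^2=\sigma_S^2+\sigma_D^2$.

**Remark 1 (Unit-level data).** Take the partial-mediation design of Chen (2026), with known slopes and variances, $\beta_{YS}\ne0$, and unknown intercepts and direct effect that may vary by wave:
$$S=\alpha_{S,i}+\beta_{SX}X+\gamma_ST+\varepsilon_S,\qquad Y=\alpha_{Y,i}+\beta_{YS}S+\beta_{YX}X+\Delta_iT+\varepsilon_Y .$$
Each wave has $n_w$ units. Half are treated, and a random fraction $\pi_L$ of each arm is labeled. Let $U_i$ be the between-arm difference in means of $\beta_{YS}(S-\beta_{SX}X)$. Let $D_i$ be that of $Y-\beta_{YS}S-\beta_{YX}X$ among labeled units. With independent Gaussian errors this is exactly the Gaussian case, with
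$$\mu=\beta_{YS}\gamma_S,\qquad \sigma_S^2=\frac{4\beta_{YS}^2\operatorname{Var}\varepsilon_S}{n_w},\qquad \sigma_D^2=\frac{4\operatorname{Var}\varepsilon_Y}{\pi_Ln_w}.$$
The estimators are the covariate-adjusted SI and PPI++, the latter at its optimal coefficient of one. In the submodel $\alpha_{S,i}=-\gamma_S/2$, $\alpha_{Y,i}=-\Delta_i/2$, the pair $(U_i,D_i)$ is sufficient for wave $i$. The lower bounds in Propositions 2–4 allow randomization, so they also apply to procedures that see every unit.

**Validity.** Fix $\alpha\in(0,1/2)$. A confidence sequence consists of closed sets $C_n$ computed from the first $n$ waves, possibly with independent randomization. It is *valid* over a class of paths if
$$\mathbb P(\tau_n\in C_n\text{ for all }n)\ge1-\alpha$$
for every $\mu$ and every $\Delta$ in the class. Width means diameter, so replacing $C_n$ by its convex hull changes no width.

**Drift classes.** Let $\mathcal D_\infty$ contain all paths. For $0<\nu<\infty$, let $\mathcal D_\nu$ contain those with
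$$\#\{i\le n:\Delta_{i+1}\ne\Delta_i\}\le1+(\log n)^\nu\quad\text{for all }n.$$
A *novelty effect* is a path that is monotone and eventually zero. The zero path is included.

**Normalization.** For $n\ge16$, put $a_n=\sqrt{2\log\log n}$ and $\ell_n=a_n/\sqrt n$, and define
$$\theta_n=\frac{\bar\Delta_n}{\sigma_D\ell_n},\qquad \xi_n=\frac{\bar e'_n}{\ell_n},\qquad \zeta_n=-\frac{\bar e_n}{\ell_n},\qquad d_n=\frac{\bar D_n}{\sigma_D\ell_n}.$$
Here $a_nd_n$ is the disagreement statistic $T_n$ of Chen (2026). The quantities are linked by
$$d_n=\theta_n+\xi_n,\qquad \frac{\tau_n-\hat\tau_n^{\rm SI}}{\ell_n}=\sigma_D\theta_n+\sigma_S\zeta_n. \tag{1}$$

### 2.2 A Diagnostic with Memory

For $x\ge0$ define
$$R(x)=\begin{cases}\frac12-x^2,&x\le\frac12,\\ (1-x)_+^2,&x\ge\frac12,\end{cases}\qquad r_\nu(x)=\begin{cases}1,&x=0,\\ \min\{\nu,R(x)\},&x>0.\end{cases}$$
The function $r_\nu$ is nonincreasing and upper semicontinuous, and
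$$r_\nu(x)\le(1-x)^2\qquad(0\le x\le1). \tag{2}$$

The idea behind the procedure is as follows. By wave $n$ the experiment has passed through about $J=\log n$ scales. The function $R$ is Ingster's boundary: a normalized violation of size $x$ can occupy about $J^{R(x)}$ scales before the history of the diagnostic reveals it. Over $J^s$ scales fixed in advance, $\xi_n^2+\zeta_n^2$ reaches only about $s$. An undetected violation therefore cannot coincide with the most extreme noise.

**The alarm.** Fix an integer $m\ge1$, and put $\varepsilon=1/m$ and $b=16m^2$. *Block* $j$ is $\mathcal B_j=\{n:b^j<n\le b^{j+1}\}$. For $n\in\mathcal B_j$, set
$$V_n=\frac1{\sigma_D\sqrt n}\sum_{b^{j-1}<i\le n}D_i,\qquad V_j^*=\max_{n\in\mathcal B_j}|V_n| .$$
For $J$ a power of two, *stage* $J$ consists of blocks $J+1,\dots,2J$. Write $a=\sqrt{2\log J}$. For each $x$ in the grid $\{\varepsilon,2\varepsilon,\dots,1\}$, put
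$$q_x=\min\{2x,1\},\qquad t_x=J^{(1-q_x^2)/2+\varepsilon}.$$
Let $p_{j,x}$ be the probability that $V_j^*>q_xa$ in the Gaussian case with $\Delta\equiv0$. An alarm sounds at the end of block $l$ if, for some grid point $x$,
$$\sum_{j=J+1}^{l}\big(\mathbf 1\{V_j^*>q_xa\}-p_{j,x}\big)>t_x. \tag{3}$$

**The confidence set.** Before a starting stage $J_m$, chosen in Appendix A, put $C_n^{(m)}=\mathbb R$. From that stage on, begin with the interval $\hat\tau_n^{\rm PPI}\pm\sigma_P\sqrt{1+\varepsilon}\,\ell_n$. For $n\in\mathcal B_j$, intersect it with
$$\hat\tau_n^{\rm SI}+\ell_n\Big\{\sigma_D\theta+\sigma_S\zeta:\ (d_n-\theta)^2+\zeta^2\le r_\nu\big((|\theta|-2\varepsilon)_+\big)+3\varepsilon\Big\} \tag{4}$$
provided that $|d_n|\le2$, $|d_{b^{j-1}}|\le2$, and no earlier block of the current stage ended in an alarm. This defines $C_n^{(m)}$. Report $C_n=\bigcap_mC_n^{(m)}$. Only finitely many terms differ from $\mathbb R$ at each $n$.

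### 2.3 Structural Properties

Define the compact region
$$\Gamma_\nu=\big\{(\theta+\xi,\ \sigma_D\theta+\sigma_S\zeta):\ |\theta|\le1,\ \xi^2+\zeta^2\le r_\nu(|\theta|)\big\}. \tag{5}$$
Its first coordinate is a value of the diagnostic. Its second is a normalized displacement from the surrogate index. A point is *strictly feasible* if it has a representation with $\xi^2+\zeta^2<r_\nu(|\theta|)$. Such points are dense in $\Gamma_\nu$.

**Proposition 1 (The region is attainable).** Let Assumption 1 hold and let $\nu\in(0,\infty]$. The starting stages can be chosen so that the sequence of Section 2.2 is valid over $\mathcal D_\nu$ for all allowed noise laws. Moreover:

(a) For all data, $C_n\subseteq\hat\tau_n^{\rm PPI}\pm(1+o(1))\sigma_P\ell_n$, with a nonrandom $o(1)$.

(b) Under surrogacy, almost surely, every limit point of pairs $\big(d_n,(y_n-\hat\tau_n^{\rm SI})/\ell_n\big)$ with $y_n\in C_n$ lies in $\Gamma_\nu$.

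For the converse, fix any bounded interval $I$ of positive length. Let $\mathbb Q$ be the law in the Gaussian case with $\Delta\equiv0$ and $\mu$ uniform on $I$.

**Proposition 2 (No point can be removed).** In the Gaussian case, let $(C_n)$ be valid over the novelty effects in $\mathcal D_\nu$. Let $(d,z_1),\dots,(d,z_k)$ be strictly feasible, and define
$$G_n=\{|d_n-d|\le\eta\},\qquad H_n=\big\{\operatorname{dist}(\hat\tau_n^{\rm SI}+\ell_nz_l,\,C_n)\le\eta\ell_n\text{ for all }l\le k\big\}.$$
For all sufficiently small $\eta>0$,
$$\limsup_{n\to\infty}\mathbb Q(H_n\mid G_n)\ge1-k\alpha,\qquad \mathbb Q(G_n\cap H_n\text{ infinitely often})\ge1-k\alpha .$$

Taking $k=1$ shows that $\Gamma_\nu$ is the smallest closed set for which any valid sequence can satisfy Proposition 1(b).

## 3 Results

Throughout this section, attainability holds under Assumption 1. Impossibility holds in the Gaussian case, even if validity is required only for the novelty effects in the stated class.

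### 3.1 Efficiency Under Valid Surrogates

A sequence has *typical half-width at most* $c$ if, under surrogacy, for every $\mu$ and every $\eta>0$,
$$\mathbb P\big(\operatorname{diam}C_n\le2(c+\eta)\ell_n\big)\to1 .$$

**Proposition 3 (Optimal typical width).** The smallest typical half-width of a sequence valid over $\mathcal D_\nu$ is
$$c_\nu=\max\Big\{\sigma_S,\ \max\big\{\sigma_D\theta+\sigma_S\zeta:\ \theta^2+\zeta^2\le\nu,\ \ 2\theta^2+\zeta^2\le\tfrac12\big\}\Big\}.$$
In particular,
$$c_\nu=\max\{\sigma_S,\sqrt\nu\,\sigma_P\}\quad\text{for }\nu\le\tfrac14,\qquad c_\nu=\max\Big\{\sigma_S,\tfrac12\sqrt{\sigma_S^2+\sigma_P^2}\Big\}\quad\text{for }\tfrac12\le\nu\le\infty .$$

The constant $\sigma_S$ is what an analyst obtains by assuming surrogacy outright. Robustness thus has no first-order cost when $\nu\le g^{-2}$. Under arbitrary drift it has no first-order cost if and only if $g\le\sqrt3$. Monotone paths with about $\sqrt{\log n}$ steps are already as hard as all paths.

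These gains are consistent with Pratt's bound. A confidence sequence pays a factor of order $\sqrt{\log\log n}$ for repeated looks, and the surrogate reduces that payment.

### 3.2 The Optimal Hybrid Weight

Typical width ignores the rare reviews at which the diagnostic is large by chance. The next criterion includes them.

**Proposition 4 (Optimal width at all large times).** Suppose $g\ge\sqrt3$ and $\frac14\le\nu\le\infty$. Consider sequences valid over $\mathcal D_\nu$ that satisfy
$$\limsup_{n\to\infty}\frac{\operatorname{diam}C_n}{2\ell_n}\le c\quad\text{almost surely under surrogacy, for every }\mu .$$
The smallest possible $c$ is $\sigma_P^2/(2\sigma_D)$. Under surrogacy, the sets of Proposition 1 almost surely lie within $(c+o(1))\ell_n$ of
$$w\,\hat\tau_n^{\rm SI}+(1-w)\,\hat\tau_n^{\rm PPI},\qquad w=\frac{\sigma_P^2}{2\sigma_D^2}\in\Big(\frac12,\frac34\Big].$$

Under this criterion a constant weight suffices, with the alarm deciding whether it may be used.

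At the parameters of Chen's partial-mediation design, Remark 1 gives $g^2=1+1/\pi_L$. Full efficiency then survives arbitrary drift exactly when $\pi_L\ge1/2$ (Table 1).

**Table 1.** Limiting ratio of the anytime-valid PPI++ width to other widths under surrogacy.

| $\pi_L$ | SI, assuming surrogacy | Best valid, typical | Best valid, all large times | Weight $w$ |
|---|---|---|---|---|
| 0.05 | 4.58 | 1.95 | 1.95 | 0.525 |
| 0.20 | 2.45 | 1.85 | 1.83 | 0.600 |
| 0.50 | 1.73 | 1.73 | 1.63 | 0.750 |

*Notes: entries evaluate the formulas at $\nu=\infty$. Both estimators are covariate-adjusted, so the ratios differ from those in Chen's tables.*

### 3.3 The Detection-Damage Gap Without Memory

Call a sequence *memoryless* if each $C_n$ is a nonrandom function of $(n,\hat\tau_n^{\rm SI},\hat\tau_n^{\rm PPI})$.

**Proposition 5 (Memoryless rules cannot gain).** A memoryless sequence that is valid over all novelty effects in the Gaussian case cannot have typical half-width at most $c$ for any $c<\sigma_P$.

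With known variances, this covers the hard switch and the hybrid with weight $c_n/(c_n+T_n^2)$. It holds for any deterministic schedule $c_n$ and any interval computed from the current estimates. Chen (2026) observes that the gap moves toward zero as the sample grows. A decaying direct effect can move with it, and the current estimates do not show how often that has happened.

## 4 Practical Implications

**State the drift that coverage must tolerate.** Methods that all make no surrogacy assumption can have very different limits. If the direct effect rarely changes, the whole gain $g$ is available asymptotically. If it may decay along any monotone path, the gain is below two however large $g$ is.

**Keep the history of the diagnostic.** Under drift, past disagreement between the estimators is necessary for any first-order improvement on PPI++. Retuning a weight on the current disagreement is not enough.

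## 5 Discussion and Conclusion

Under continuous monitoring and arbitrary nonrandom drift, the robustness–efficiency tradeoff has an exact first-order form. It is absent up to an efficiency ratio of $\sqrt3$. Beyond that ratio, the attainable gain rises only from $\sqrt3$ toward $2$.

The results have several limitations. Coverage holds in finite samples, but the widths are limits in $\log\log n$. We do not claim that the construction improves intervals at ordinary sample sizes, and nothing here overturns Chen's recommendation of PPI++ for a single review. The construction assumes a fixed index, known variances, and drift that does not react to the experiment's noise. Labels must arrive at a fixed rate from every wave, so we do not address extrapolation from early enrollees to unlabeled later ones. The lower bounds persist in any larger model that contains the Gaussian case.

# Appendix

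## A Proof of Proposition 1 (Attainability)

Fix $m$. Asymptotic statements are as $J\to\infty$, uniformly over blocks, paths in $\mathcal D_\nu$, and allowed noise laws. For $b^{J-1}<n\le b^{2J+1}$ and large $J$, we have $a\le a_n=(1+o(1))a$.

### A.1 Block Probabilities

We use three published facts.

- *Anderson (1955).* Shifting a centered Gaussian vector cannot increase its probability of lying in a convex set symmetric about the origin.
- *Sakhanenko (1985).* Let $X_1,\dots,X_N$ be independent, with mean zero, variance one, and $\mathbb E|X_i|^3\le B$. They can be coupled with independent standard normals $Z_i$ so that $\mathbb E\max_{n\le N}|\sum_{i\le n}(X_i-Z_i)|^3\le CNB$, where $C$ is universal.
- *Nazarov's inequality (Chernozhukov et al., 2017).* Let $Y\in\mathbb R^N$ be Gaussian with all variances at least $\sigma^2>0$. For $y\in\mathbb R^N$ and $\delta>0$, $\mathbb P(Y\le y+\delta)-\mathbb P(Y\le y)\le(\delta/\sigma)(\sqrt{2\log N}+2)$, with inequalities read coordinatewise.

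**Lemma 1.** Fix $s>0$ and a grid point $x$, and write $q=q_x$.

(i) For $J-1\le j\le2J$, $\ \mathbb P\big(\max_{n\in\mathcal B_j}(\xi_n^2+\zeta_n^2)>s\big)\le J^{-s+o(1)}$.

(ii) For $J<j\le2J$, we have $p_{j,x}\le J^{-q^2+o(1)}$. For large $J$, the excess $E_j=\mathbb P(V_j^*>qa)-p_{j,x}$ is at least $-J^{-2}$, and $|E_j|\le J^{-2}$ under surrogacy.

(iii) If also $|\mathbb EV_n|\ge xa$ for some $n\in\mathcal B_j$, then $E_j\ge J^{-(q-x)^2-o(1)}$.

*Proof.* Begin with Gaussian noise and fix $\delta\in(0,1)$. Choose finitely many unit vectors so that each $y\in\mathbb R^2$ satisfies $u^\top y\ge(1-\delta)\|y\|$ for one of them. Cover $\mathcal B_j$ by a bounded number of ranges $(N/(1+\delta),N]$. A standard Gaussian random walk exceeds $v>0$ within $N$ steps with probability at most $e^{-v^2/(2N)}$. A union bound therefore gives $O(J^{-s(1-\delta)^2/(1+\delta)})$ in (i). Since $\delta$ is arbitrary, (i) follows. The same argument bounds $p_{j,x}$.

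The set $\{V_j^*\le qa\}$ is convex and symmetric in the $D_i$, so $E_j\ge0$ by Anderson's inequality. In (iii), the single time $n$ gives
$$\mathbb P(V_j^*>qa)\ge1-\Phi((q-x)a)=J^{-(q-x)^2-o(1)}.$$
This dominates $p_{j,x}$ because $0\le q-x<q$.

For general noise, apply Sakhanenko's coupling with $N=b^{j+1}$ to each of the finitely many projections used above. By Markov's inequality, the coupled partial sums differ by at most $J^{-4}b^{j/2}$, except on an event whose probability is exponentially small in $J$. This preserves (i). It also changes $V_j^*$ by at most $2J^{-4}$.

The Gaussian variables $\pm V_n$ have variances at least $1/2$, and the logarithm of their number is $O(J)$. By Nazarov's inequality, $\mathbb P(V_j^*>qa)$ differs from its Gaussian value by $O(J^{-7/2})$, whatever the path. This proves (ii) and (iii). ∎

### A.2 Coverage

*Step 1: active blocks.* Call block $j$ of stage $J$ *$x$-active* if $|\theta_{b^{j-1}}|\le4$ and some $n\in\mathcal B_j$ satisfies $x+\varepsilon\le|\theta_n|\le4$. This property is nonrandom. For such an $n$, writing $n'=b^{j-1}$,
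$$|\mathbb EV_n|=\big|a_n\theta_n-a_{n'}\theta_{n'}\sqrt{n'/n}\big|\ge a_n\big(x+\varepsilon-4b^{-1/2}\big)\ge xa. \tag{6}$$

If $\nu<\infty$, the stage has $O(J^\nu)$ active blocks. Indeed, the path has $O(J^\nu)$ constant pieces up to time $b^{2J+1}$. On each piece,
$$a_n\theta_n=An^{-1/2}+A'n^{1/2}$$
for constants $A,A'$. For large $J$, activity requires this sum to have modulus in $[\varepsilon a,5a]$. If the moduli of the two terms are within a factor of two, $n$ is confined to a range whose endpoints have ratio four. Otherwise the larger term has modulus in $[2\varepsilon a/3,10a]$, which confines $n$ to one of two ranges of ratio $(15/\varepsilon)^2$. Each piece therefore contributes $O(1)$ active blocks.

*Step 2: many active blocks trigger an alarm.* Put $k_x=\lceil J^{R(x)+2\varepsilon}\rceil$. Suppose the stage has a $k_x$-th $x$-active block, with index $l$. Let $\Sigma$ be the expectation of the sum in (3) at $l$. The definition of $q_x$ gives
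$$R(x)=(q_x-x)^2+\tfrac12(1-q_x^2).$$
By (6) and Lemma 1, for large $J$,
$$\Sigma\ge k_xJ^{-(q_x-x)^2-o(1)}-J^{-1}\ge t_xJ^{\varepsilon-o(1)}\ge2t_x .$$
The indicators with even $j$ are independent, as are those with odd $j$. The variance of the sum is therefore at most $2(\Sigma+\sum_jp_{j,x})$. By Chebyshev's inequality, the probability of no alarm at block $l$ is at most
$$\frac{8\big(\Sigma+J^{1-q_x^2+o(1)}\big)}{\Sigma^2}\le J^{-2\varepsilon+o(1)} .$$

*Step 3: the good event.* Consider the following three statements.

- (E1) $\xi_n^2+\zeta_n^2\le1+\varepsilon$ for all $b^J\le n\le b^{2J+1}$.
- (E2) For every grid point $x$, $\ \xi_n^2+\zeta_n^2\le r_\nu(x)+3\varepsilon$ throughout the first $k_x$ $x$-active blocks, or throughout all of them if there are fewer.
- (E3) For every grid point $x$, the $k_x$-th $x$-active block, if it exists, ends in an alarm.

By Step 1, (E2) concerns $O(J^{r_\nu(x)+2\varepsilon})$ nonrandom blocks for each $x$. Lemma 1(i) and Step 2 show that all three statements hold except with probability $J^{-\varepsilon+o(1)}$. This is summable over powers of two. Choose increasing starting stages $J_m$ so that the total failure probability from stage $J_m$ on is at most $\alpha2^{-m}$.

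*Step 4: coverage on the good event.* By (1), $\tau_n-\hat\tau_n^{\rm PPI}=\ell_n(\sigma_S\zeta_n-\sigma_D\xi_n)$. Thus (E1) puts $\tau_n$ in the PPI interval.

Suppose the set (4) is used at $n\in\mathcal B_j$. By (1), it suffices to show that
$$\xi_n^2+\zeta_n^2\le r_\nu\big((|\theta_n|-2\varepsilon)_+\big)+3\varepsilon .$$
If $|\theta_n|\le2\varepsilon$, this follows from (E1).

Otherwise, let $x$ be the largest grid point with $x\le|\theta_n|-\varepsilon$. The conditions on $d_n$ and $d_{b^{j-1}}$, together with (E1), give $|\theta_n|\le4$ and $|\theta_{b^{j-1}}|\le4$. So block $j$ is $x$-active. No earlier block of the stage ended in an alarm, so by (E3) it is among the first $k_x$ such blocks. Either $x>|\theta_n|-2\varepsilon$ or $x=1$, and in both cases $r_\nu(x)\le r_\nu(|\theta_n|-2\varepsilon)$. Now (E2) gives the required bound.

Summing the failure probabilities over $m$ proves validity.

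### A.3 The Limiting Region

Part (a) follows from the PPI intervals, because $m$ is arbitrary.

Assume surrogacy. The means of the sums in (3) are at most $1/J$ in modulus. Apply Kolmogorov's maximal inequality to the even and odd terms separately. The probability of any alarm in stage $J$ is then at most
$$\sum_xJ^{1-q_x^2+o(1)}/t_x^2=J^{-2\varepsilon+o(1)}.$$
By Borel–Cantelli, almost surely, for every $m$, all late stages satisfy (E1) and have no alarm. Hence (4) is eventually always used, and $\limsup|d_n|\le1$.

Let $(d,z)$ be a limit point as in (b). By a diagonal choice, it is the limit of images of bounded triples $(\theta,\xi,\zeta)$ that satisfy
$$\xi^2+\zeta^2\le r_\nu\big((|\theta|-2/m)_+\big)+3/m,\qquad m\to\infty.$$
By upper semicontinuity, a limit of these triples satisfies $\xi^2+\zeta^2\le r_\nu(|\theta|)$. If $|\theta|>1$, then $\xi=0$ and $|d|>1$, a contradiction. Thus $(d,z)\in\Gamma_\nu$. ∎

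## B Proofs of the Lower Bounds

### B.1 Common Setup

The noise is now Gaussian. For a large integer $J$, put $a=\sqrt{2\log J}$ and
$$n_j=J^{4(\lceil J\log J\rceil+j)},\qquad j=0,\dots,J .$$
Only data up to $n_J$ are used. Uniformly in $j$, we have $a_{n_j}/a\to1$ and $a_{n_j}^2-a_{n_1}^2\to0$.

Fix $d,\theta,\zeta$ and $\eta>0$, and put $z=\sigma_D\theta+\sigma_S\zeta$. For $1\le j\le J$, abbreviate $G_{n_j}$ to $G_j$ and define
$$A_j=\Big\{|\zeta_{n_j}-\zeta|\le\frac{\eta}{2\sigma_S}\Big\},\qquad M_j=\big\{\operatorname{dist}(\hat\tau^{\rm SI}_{n_j}+\ell_{n_j}z,\,C_{n_j})>\eta\ell_{n_j}\big\},$$
$$f_J=\frac1J\sum_{j=1}^J\mathbb Q(M_j\mid G_j).$$
Both proofs will show that $f_J\le\alpha+o(1)$. They use four facts.

**(F1) Coverage errors.** If $\sigma_D|\theta_{n_j}-\theta|\le\eta/2$, then $A_j\cap M_j$ implies $\tau_{n_j}\notin C_{n_j}$. This follows from (1).

**(F2) Near independence.** The vectors $a_{n_j}(\xi_{n_j},\zeta_{n_j})$ form a stationary Gaussian autoregression with coefficient $J^{-2}$. Its Kullback–Leibler divergence from the product of its marginals is $-(J-1)\log(1-J^{-4})\to0$. We may therefore treat these vectors as independent when proving convergence in probability.

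**(F3) Expected counts.** Let $\lambda_J=\sum_j\mathbb Q(G_j\cap A_j)$. Then
$$\lambda_J\ge J^{1-d^2-\zeta^2-o(1)},\qquad \sum_j\mathbb Q(G_j\cap A_j\cap M_j)\ge(f_J-o(1))\lambda_J .$$

To prove this, note that $G_j$ and $A_j$ are independent. The Gaussian densities give, uniformly in $j$,
$$\mathbb Q(G_j)\sim\mathbb Q(G_1)\ge J^{-d^2-o(1)},\qquad \mathbb Q(A_j)\sim\mathbb Q(A_1)\ge J^{-\zeta^2-o(1)} .$$
Given the first $n_j$ waves and any randomization, $\mu$ has the law $\mathcal N(\bar U_{n_j},\sigma_S^2/n_j)$ truncated to $I$. Suppose $\bar U_{n_j}$ lies in $I$ at distance at least $n_j^{-1/4}$ from its endpoints. For large $J$, all values of $\mu$ that satisfy $A_j$ then lie in $I$, where truncation only increases the density. The conditional probability of $A_j$ is then at least $\mathbb Q(A_j)$. The condition on $\bar U_{n_j}$ has probability $1-o(1)$ and is independent of $G_j$. Hence
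$$\mathbb Q(G_j\cap A_j\cap M_j)\ge\mathbb Q(A_j)\,\mathbb Q(G_j)\big(\mathbb Q(M_j\mid G_j)-o(1)\big).$$
Summing over $j$ proves (F3).

**(F4) From expected counts to probabilities.** Suppose $0\le N\le N'$ and $N'/\mathbb EN'\to1$ in probability. For every fixed $t\ge0$,
$$\mathbb P(N>t\,\mathbb EN')\ge\mathbb EN/\mathbb EN'-t-o(1).$$
Indeed, $\mathbb E|N'/\mathbb EN'-1|=2\,\mathbb E(1-N'/\mathbb EN')_+\to0$, and $\mathbb EN\le t\,\mathbb EN'+\mathbb E[N';\,N>t\,\mathbb EN']$.

### B.2 Proof of Proposition 2

Fix one strictly feasible point $(d,z)$, represented by $(\theta,\xi,\zeta)$. By (2) and the triangle inequality, $d^2+\zeta^2<1$. Thus $\lambda_J\to\infty$. Put
$$N'=\sum_j\mathbf 1_{G_j\cap A_j},\qquad N=\sum_j\mathbf 1_{G_j\cap A_j\cap M_j}.$$
By (F2) and Chebyshev's inequality, $N'/\lambda_J\to1$ in probability. Facts (F3) and (F4) give, for every $t>0$,
$$\mathbb Q(N>t\lambda_J)\ge f_J-t-o(1). \tag{7}$$

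If $\theta=0$, the event in (7) implies a coverage error by (F1). Since $t$ is arbitrary, $f_J\le\alpha+o(1)$.

Suppose now that $\theta\ne0$. Put $x=|\theta|<1$, take $\eta$ small, and choose $\gamma$ with
$$\xi^2+\zeta^2+2\eta<\gamma<\min\{\nu,R(x)\}.$$

*Step 1: a prior on novelty effects.* Let $s_1,\dots,s_J$ be independent Bernoulli variables with mean $p=J^{\gamma-1}$, independent of $\mu$ and the noise. Set
$$h_j=\frac{\sigma_D\theta a}{\sqrt{n_j-n_{j-1}}},\qquad \Delta_i=\sum_js_jh_j\mathbf 1\{i\le n_j\}. \tag{8}$$
Every such path is a novelty effect. It changes $\sum_js_j$ times, never before $n_1$, and $\log n_1\ge J$. Since $\gamma<\nu$, Markov's inequality shows that it lies in $\mathcal D_\nu$ with probability $1-o(1)$. Under this prior the probability of a coverage error is therefore at most $\alpha+o(1)$.

If $s_j=1$, summing two geometric series gives $\bar\Delta_{n_j}=h_j(1+O(J^{-2}))$. So $\theta_{n_j}=\theta+o(1)$ uniformly, and (F1) applies at $j$.

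Let $\Delta_i'=\sum_js_jh_j\mathbf 1\{n_{j-1}<i\le n_j\}$. Then
$$\|\Delta-\Delta'\|_2\le\sum_j|h_j|\sqrt{n_{j-1}}=O(a/J).$$
Generating the data from $\Delta'$ thus changes the joint law of $(\mu,s,\text{data})$ by $o(1)$ in total variation. Call the new law $\mathbb Q'$. We have shown that
$$\mathbb Q'\big(\text{for some }j,\ s_j=1\text{ and }A_j\cap M_j\text{ occurs}\big)\le\alpha+o(1). \tag{9}$$

*Step 2: the prior is undetectable.* This step is Ingster's bound, whose short proof we include. Put
$$X_j=\frac{\sum_{n_{j-1}<i\le n_j}D_i}{\sigma_D\sqrt{n_j-n_{j-1}}},\qquad \Lambda_j=\exp\big(\theta aX_j-\tfrac12\theta^2a^2\big).$$
Under $\mathbb Q$ the $X_j$ are independent standard normals. The likelihood ratio of $(\mu,\text{data})$ under $\mathbb Q'$ against $\mathbb Q$ is $\prod_j(1-p+p\Lambda_j)$. Since $(\sqrt{1+u}-1)^2\le\min\{u^2,|u|\}$, the squared Hellinger distance is at most
$$J\,\mathbb E\min\{p^2(\Lambda_1-1)^2,\ p|\Lambda_1-1|\}.$$
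For $x\le1/2$, this is at most $Jp^2\,\mathbb E\Lambda_1^2=J^{2\gamma-1+2x^2}\to0$.

For $x>1/2$, take $\theta>0$ by symmetry and split at $X_1=a$. The bound becomes
$$Jp^2\big(1+\mathbb E[\Lambda_1^2;X_1\le a]\big)+Jp\,\mathbb E[\Lambda_1;X_1>a]\le J^{2\gamma-1}+J^{2\gamma-2(1-x)^2}+J^{\gamma-(1-x)^2}\to0 .$$
Hence (7) also holds under $\mathbb Q'$.

*Step 3: a missed point is eventually the truth.* Under $\mathbb Q$, each difference $X_j-a_{n_j}d_{n_j}$ is centered with variance $O(J^{-4})$. All these differences are therefore at most one in modulus with probability $1-o(1)$. By Step 2 the same holds under $\mathbb Q'$. On that event, $G_j$ implies
$$\Lambda_j\ge J^{2\theta d-\theta^2-2\eta-o(1)}=J^{d^2-\xi^2-2\eta-o(1)}.$$
Under $\mathbb Q'$, given $\mu$ and all the data, the $s_j$ are independent, with success probabilities
$$\frac{p\Lambda_j}{1-p+p\Lambda_j}\ge\tfrac12\min\{1,p\Lambda_j\}.$$
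If $N>t\lambda_J$, the sum of these probabilities over the indices counted by $N$ is at least
$$\frac t2\min\big\{\lambda_J,\ J^{\gamma-\xi^2-\zeta^2-2\eta-o(1)}\big\}\to\infty .$$
With conditional probability $1-o(1)$, one of those indices has $s_j=1$. The probability in (9) is therefore at least $f_J-t-o(1)$. As $t$ is arbitrary, $f_J\le\alpha+o(1)$.

*Step 4: several points.* Apply this bound to each of $z_1,\dots,z_k$. A union bound gives
$$\frac1J\sum_j\mathbb Q(H_{n_j}\mid G_j)\ge1-k\alpha-o(1).$$
Since $n_1\to\infty$, this proves the first assertion.

For the second, apply (F4) with $t=0$ to $\sum_j\mathbf 1_{G_j\cap H_{n_j}}\le\sum_j\mathbf 1_{G_j}$. The larger sum has mean at least $J^{1-d^2-o(1)}\to\infty$, so it concentrates by (F2). Thus some $G_j\cap H_{n_j}$ occurs with probability at least $1-k\alpha-o(1)$. It follows that $\mathbb Q\big(\bigcup_{n\ge n'}G_n\cap H_n\big)\ge1-k\alpha$ for every $n'$. Let $n'\to\infty$. ∎

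### B.3 Proof of Proposition 5

Fix $u\in(0,1)$ and $\eta>0$ with $u^2+2\eta<1$. Take $d=0$ and $(\theta,\zeta)=\pm u(\sigma_D,\sigma_S)/\sigma_P$, so that $z=\pm u\sigma_P$. Let $\mathbb P$ be the law with $\mu$ uniform on $I$ and with the novelty effect (8) in which every $s_j=1$.

Let $W_j$ be $\mathbf 1_{G_j\cap A_j}$ times the ratio of the $\mathbb Q$-density to the $\mathbb P$-density of $d_{n_j}$. Since $\theta_{n_j}=\theta+o(1)$,
$$0\le W_j\le J^{\theta^2+2\eta+o(1)} .$$
Under both laws, $d_{n_j}$ is independent of $(\mu,\bar U_{n_j})$, and that pair has the same distribution. Because the rule is memoryless, $M_j$ is determined by $(\bar U_{n_j},d_{n_j})$. Therefore
$$\mathbb E_{\mathbb P}\sum_jW_j=\lambda_J,\qquad \mathbb E_{\mathbb P}\sum_jW_j\mathbf 1_{M_j}=\sum_j\mathbb Q(G_j\cap A_j\cap M_j).$$
For independent $W_j$, the variance of $\sum_jW_j$ would be at most $J^{\theta^2+2\eta+o(1)}\lambda_J$. This is $o(\lambda_J^2)$ by (F3). Hence $\sum_jW_j/\lambda_J\to1$ in probability by (F2).

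Facts (F3) and (F4) now give $\mathbb P(\sum_jW_j\mathbf 1_{M_j}>0)\ge f_J-o(1)$. That event implies a coverage error by (F1), so $f_J\le\alpha+o(1)$. Using both signs and $\mathbb Q(G_j)\to1$, we obtain
$$\limsup_n\mathbb Q\big(\operatorname{diam}C_n\ge2(u\sigma_P-\eta)\ell_n\big)\ge1-2\alpha>0 .$$
By dominated convergence over $\mu$, a typical half-width of at most $c$ requires $c\ge u\sigma_P-\eta$. Let $\eta\downarrow0$ and then $u\uparrow1$. ∎

## C Proofs of the Width Formulas

### C.1 Proof of Proposition 3

At $d=0$ we have $\xi=-\theta$ in (5). The points with $\theta=0$ give $|z|\le\sigma_S$. For $\theta\ne0$, the constraint is $\theta^2+\zeta^2\le\min\{\nu,R(|\theta|)\}$. It excludes $|\theta|>1/2$, so it is equivalent to
$$\theta^2+\zeta^2\le\nu,\qquad 2\theta^2+\zeta^2\le\tfrac12 .$$
The section of $\Gamma_\nu$ at $d=0$ is therefore $[-c_\nu,c_\nu]$. Multiplying $(\theta,\zeta)$ by a factor below one shows that its interior points are strictly feasible.

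Under surrogacy, $d_n\to0$ in probability. Every subsequence has a further subsequence along which $d_n\to0$ almost surely. Along it, Proposition 1 gives $\limsup\operatorname{diam}C_n/(2\ell_n)\le c_\nu$. This proves attainability.

Conversely, apply Proposition 2 to $(0,\pm c)$ with $0<c<c_\nu$. Since $\mathbb Q(G_n)\to1$,
$$\limsup_n\mathbb Q\big(\operatorname{diam}C_n\ge2(c-\eta)\ell_n\big)\ge1-2\alpha>0$$
for small $\eta$. By dominated convergence over $\mu$, no typical half-width below $c_\nu$ is possible.

For $\nu\le1/4$, the disc lies inside the ellipse and the inner maximum is $\sqrt\nu\,\sigma_P$. For $\nu\ge1/2$, the ellipse lies inside the disc and the inner maximum is $\sqrt{\sigma_D^2/4+\sigma_S^2/2}=\frac12\sqrt{\sigma_S^2+\sigma_P^2}$. ∎

### C.2 Proof of Proposition 4

The stated weight satisfies $(1-w)^2\sigma_D^2+\sigma_S^2=w^2\sigma_D^2$. For $(d,z)\in\Gamma_\nu$, Cauchy–Schwarz and (2) give
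$$|z-(1-w)\sigma_Dd|=\big|w\sigma_D\theta-(1-w)\sigma_D\xi+\sigma_S\zeta\big|\le w\sigma_D\Big(|\theta|+\sqrt{\xi^2+\zeta^2}\Big)\le\frac{\sigma_P^2}{2\sigma_D}.$$
The hybrid equals $\hat\tau_n^{\rm SI}+(1-w)\sigma_D\ell_nd_n$, so Proposition 1 proves attainability.

For the converse, put $u=\sigma_S^2/\sigma_D^2$. Then $u\le1/2$ because $g\ge\sqrt3$. Define
$$d=\frac{1-u}{1+u},\qquad v=\frac{2\sqrt u}{1+u},\qquad\text{so that } d^2+v^2=1 .$$
Consider the triples $(\theta,\xi,\zeta)=(0,d,-v)$ and $(1-u,-ud,uv)$. Both have $\theta+\xi=d$. Both satisfy (5), because $r_\nu(0)=1$ and $r_\nu(1-u)=u^2$. Their values of $z$ differ by
$$\sigma_D(1-u)+\sigma_S(1+u)v=\sigma_D(1+u)=\frac{\sigma_P^2}{\sigma_D}.$$
Decreasing $v$ slightly makes both points strictly feasible without changing $d$. Fix $c<\sigma_P^2/(2\sigma_D)$. The second assertion of Proposition 2 shows that $\limsup_n\operatorname{diam}C_n/(2\ell_n)>c$ with $\mathbb Q$-probability at least $1-2\alpha>0$. The almost-sure bound therefore fails for some $\mu$. ∎
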